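# Does the Street Map Matter? Approximating Delivery with Parking When Driving and Walking Times Are Unrelated

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Capacitated Delivery Problem with Parking (CDPP), a delivery person drives, parks, and serves customers on foot. Driving and walking times enter the model as two separate matrices, although both come from one street map. We ask whether the shared map alone makes near-optimal tours computable. For planar street networks with a common search time for parking at every node, we give a constant-factor approximation. Each street may have arbitrary, unrelated driving and walking times, and the carrying capacity is unrestricted. If the network is nonplanar, if search times vary freely, or if parking is limited to customer locations, the problem is hard to approximate within nearly the square of a logarithm. The main step is a constant-factor approximation for prize-collecting group Steiner tree in planar graphs whose groups are connected and laminar. The constants are very large, so the results classify the problem without supplying a practical method.

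## 1 Introduction

Two addresses on opposite sides of a pedestrian zone may be one minute apart on foot and ten minutes apart by van. Along an expressway the comparison is reversed. The CDPP of Reed, Campbell, and Thomas (2021) accommodates both situations by treating driving and walking times as separate inputs.

This freedom removes the usual lower bound. If driving is never slower than walking, then a cheapest driving tree through all customers costs no more than an optimal delivery tour. Without that assumption, such a tree can be arbitrarily more expensive. The planner must then decide which neighborhoods to enter and on which side, and this is a covering problem.

In this paper, we ask how hard that decision is when the two travel times have nothing in common except the map. The contributions are as follows.

- We give a constant-factor approximation for the CDPP on planar networks with a common search time at every node.
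- We show that, under a standard complexity assumption, no constant factor is possible without planarity, without the common search time, or without parking at every node.
- We give a constant-factor approximation for planar group Steiner tree with disjoint connected groups, and for its extension to nested groups with penalties.

Section 2 reviews related work, and Section 3 defines the problems. Section 4 states the main results. Section 5 presents the algorithm, and Section 6 concludes. All proofs are in Appendix A.

## 2 Literature Review

Reed et al. (2021) solve the CDPP by integer programming and determine when parking at every customer is optimal on a grid, for capacities up to three. They also evaluate a heuristic that selects parking spots from walking and search times before it considers driving. We know of no worst-case guarantee for the CDPP with unrelated travel times.

When driving is free, the CDPP becomes capacitated location routing. Harks, König, and Matuschke (2013) approximate that problem within a constant by combining facility location, a spanning tree, and tour partitioning (Haimovich and Rinnooy Kan 1985). We use the same combination once the streets to be driven have been chosen. Our work lies in choosing those streets.

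That choice is a form of group Steiner tree, which asks for a cheapest tree meeting each of several vertex sets. The problem is hard even on trees (Halperin and Krauthgamer 2003). Chekuri et al. (2024) obtain polylogarithmic ratios for arbitrary groups in planar digraphs.

The closest results restrict the shape of the groups. When each group lies on its own face of a planar graph, Bateni, Demaine, Hajiaghayi, and Marx (2016) give an approximation scheme. Mitchell (2010) gives a constant factor for touring disjoint connected regions in the Euclidean plane. A solution cannot pass through the interior of a face, and Mitchell's method relies on Euclidean lengths. Our groups may be crossed by streets any number of times, may be nested, and may be skipped for a penalty. Our edge costs are arbitrary.

We borrow several ideas. Improving a poor solution in rounds follows the bootstrapping of Bateni et al. (2016). Our dynamic programs restrict a recursion over subsets to a polynomial family, as Erickson, Monma, and Veinott (1987) do. Lemma 2 uses moats as in Goemans and Williamson (1995), and its intermediate guarantee resembles proportional fairness in clustering (Chen et al. 2019). The nesting of covers in Appendix A.1 is a standard device (see Lang and Schlichenmaier 2005).

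## 3 CDPP on a Street Network

Section 3.1 describes the delivery problem. Section 3.2 describes the tree problem to which we reduce it.

### 3.1 Problem Description and Notation

A *street network* is a connected undirected graph $G=(V,E)$ in which each edge has a positive rational driving time and a positive rational walking time. Let $D$ and $W$ be the two shortest-path metrics. The depot is at vertex $r$. Each customer in $C$ is located at a vertex and receives one package.

A solution consists of a closed driving route from $r$ through some parking locations, together with walking loops from those locations that serve every customer. Several loops may start from one location. Each loop carries at most $q$ packages and respects limits on weight and volume. Every single package is within these limits. Parking at $i$ takes $p_i\ge 0$ minutes.

The objective is the total driving, search, and walking time, and $\mathrm{OPT}$ is its minimum. We omit the loading time, which is the same in all solutions. Parking is *uniform* if every vertex is a parking location and $p_i=p$ for all $i$.

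### 3.2 The Laminar Group Tree Problem

An instance of the *Laminar Group Tree Problem* (LGTP) consists of a connected planar graph, a root $r$, edge costs $c\ge0$, and vertex sets called *groups*. Each group $g$ induces a connected subgraph and has a penalty $\pi(g)\ge0$. The groups are *laminar*, meaning that any two are nested or disjoint.

For a tree $Q$ containing $r$, let $\pi(Q)$ be the total penalty of the groups that $Q$ does not meet. The objective is to minimize $c(Q)+\pi(Q)$.

In our application, costs are driving times and groups are walking neighborhoods. A group can therefore be very expensive to cross.

## 4 When Is a Constant Factor Possible?

Claim 1 gives the positive answer.

**Claim 1.** *There is an absolute constant $\alpha$ with the following property. On every planar street network with uniform parking, a CDPP solution of value at most $\alpha\cdot\mathrm{OPT}$ can be computed in expected polynomial time.*

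The word "expected" is inherited from a cited partition theorem. All other steps are deterministic.

Planarity helps because a route that crosses a neighborhood can stop there. Claim 2 shows what happens when it cannot.

**Claim 2.** *Fix $\delta>0$. Unless NP has quasi-polynomial-time Las Vegas algorithms, the CDPP has no polynomial-time $\log^{2-\delta}|V|$-approximation in any of the following settings, even for $q=1$:*

*(a) arbitrary networks with uniform parking;*

*(b) planar networks with parking at every vertex and two values of the search time;*

*(c) planar networks with a common search time and parking only at customer locations.*

The hard instances have extreme differences between walking and driving times. Claim 1 permits those same differences.

**Insight 1.** *Where the vehicle may park can determine whether a constant guarantee is possible at all. With uniform parking on a planar map, no relation between driving and walking times is needed.*

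The proof of Claim 1 reduces the CDPP to a constant number of LGTP instances. Claim 3 handles these instances.

**Claim 3.** *The LGTP has a deterministic polynomial-time constant-factor approximation.*

Making all penalties sufficiently large gives the following special case.

**Corollary 3.1.** *Group Steiner tree in planar graphs has a polynomial-time constant-factor approximation when the groups are pairwise disjoint and connected.*

## 5 Shortening a Tree

The algorithm for Claim 3 starts with a tree that meets every reachable group, and shortens it repeatedly. Section 5.1 cuts the current tree into pieces that can be removed without losing connectivity. Section 5.2 finds other ways to reach the groups that depend on those pieces. Section 5.3 combines the two.

We first simplify the input. In a *unit instance*, $G$ is a plane triangulation, some edges are designated as *roads*, and at most three roads meet at any vertex. A *rooted tree* contains $r$ and uses only roads. The objective is $|Q|+\pi(Q)$, where $|Q|$ counts vertices.

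**Lemma 1.** *It suffices to prove Claim 3 for unit instances.*

Let $d$ denote distance along roads, each of length one. Throughout this section, $T$ is the current rooted tree, $L=|T|$, and $\varepsilon=1/100$.

### 5.1 Pieces

Lemma 2 provides pieces that are cheap to connect, while any much smaller tree misses most of them by total size.

**Lemma 2.** *There is an absolute constant $\beta$ for which the following can be computed in polynomial time: a partition of $V(T)$ into subtrees, called* pieces, *and a rooted tree $Z$, such that*

*(a) $Z$ has at most $\varepsilon L$ edges and meets every piece;*

*(b) for every rooted tree $Q$, the pieces met by $Q$ contain at most $\beta|Q|$ vertices in total.*

A group is *private* to a piece if it meets that piece and no other. It is *shared* if it meets at least two pieces. By laminarity, groups private to different pieces are disjoint. For each private group, we fix a *base* vertex that lies in both the group and its piece.

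### 5.2 Plans

The *Euler tour* of a plane tree is the closed curve that runs around it. Number the pieces in the order in which the Euler tour of $T$, started at $r$, first reaches them. A *job* is a union of consecutively numbered pieces that is connected in $T$.

We need a searchable collection of orders in which to handle the vertices of a job. Let $\mathcal L$ be a family of vertex sets. A sequence of distinct vertices is *$\mathcal L$-decomposable* if either

- it has one element; or
- its set of elements belongs to $\mathcal L$, and it is a concatenation of two $\mathcal L$-decomposable sequences.

Fix a spanning tree $\Phi$ of $G$ in which every group induces a subtree. Such a tree is obtained by spanning the groups from smallest to largest. The *rank* of an edge is the size of the smallest group containing both its ends, or infinity if there is none.

For a rooted tree $H$, form a spanning tree $S(H)$ by adding the edges of $\Phi$ to $H$ in nondecreasing rank, skipping those that close a cycle. Finally, *mark* one corner of one face at each vertex. The Euler tour of $S(H)$ passes each mark once.

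**Lemma 3.**

*(a) If a group $g$ meets $H$ and $b\in g$, then the path in $S(H)$ from $b$ to $H$ lies in $g$.*

*(b) For every job $J$, a family $\mathcal L(J)$ with the following property can be computed in polynomial time. For every rooted tree $H$ disjoint from $J$, listing the vertices of $J$ by their marks along the Euler tour of $S(H)$, from any starting point, gives an $\mathcal L(J)$-decomposable sequence.*

The family $\mathcal L(J)$ does not depend on $H$, which in the analysis is built from the unknown optimal tree.

A *visit* to $J$ consists of an $\mathcal L(J)$-decomposable ordering $b_1,\dots,b_m$ of $J$ and a *target* vertex $x_i$ for each $b_i$. Targets must be reachable from $r$ by road. The *entry* of the visit is $x_1$, and its cost is
$$\sum_{i=2}^m d\big(Z\cup\{x_{i-1}\},\,x_i\big).$$
The visit *credits* a private group $g$ if, for some $i$, the base of $g$ is $b_i$ and $x_i\in g$.

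A sequence of jobs is *separable* if either

- it is a single job; or
- it is a concatenation of two separable sequences, and all piece numbers in one of them are smaller than all piece numbers in the other.

The jobs in a separable sequence are therefore disjoint. A *plan* is a separable sequence of jobs with one visit to each. If the entries are $y_1,\dots,y_k$, the cost of the plan is the cost of its visits plus
$$d(Z,y_1)+\sum_{i=2}^k d(y_{i-1},y_i).$$
*Buying* a plan means adding the corresponding shortest paths. These paths connect every credited group to $Z$.

**Lemma 4.** *Given a rational reward for each piece and each private group, one can find in polynomial time a plan that maximizes the rewards of its pieces and credited groups minus its cost.*

Lemma 5 is the main structural result. It shows that plans can imitate any tree on the pieces that the tree avoids.

**Lemma 5.** *There is an absolute constant $\gamma$ with the following property. For every rooted tree $Q$, there are plans of total cost at most $\gamma|Q|$ whose jobs partition the pieces not met by $Q$. These plans credit every group that is private to such a piece and is met by $Q$.*

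### 5.3 The Improvement Step

Let $U$ be an estimate of the optimal value, and put $\Lambda=32(\beta+\gamma/\varepsilon)$. The number $\mu=\varepsilon L/(8U)$ converts penalties into lengths.

**Algorithm 1.**

1. Compute the pieces and $Z$. Call every piece *open*.
2. While some plan satisfies
$$\text{cost}+\mu\cdot(\text{penalty of the uncredited private groups of its open pieces})<\varepsilon\cdot(\text{total size of its open pieces}),$$
buy it, declare those uncredited groups *pending*, and *close* its open pieces.
3. While some plan costs less than $\mu$ times the penalty of the pending groups it credits, buy it. These groups cease to be pending.
4. Call a closed piece $P$ *removable* if its pending groups have total penalty at most $32U|P|/L$.
5. Color the pieces with five colors so that every shared group meets two colors. Discard the removable pieces of the color in which their total size is largest.
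6. Return a spanning tree $T'$ of the union of $Z$, the bought paths, and the remaining pieces.

**Lemma 6.** *Algorithm 1 runs in polynomial time. Suppose that a rooted tree $Q$ satisfies $|Q|+\pi(Q)\le U$ and that $L\ge\Lambda U$. Then $|T'|\le0.95L$. Moreover, the groups met by both $T$ and $Q$ but not by $T'$ have total penalty at most $\Lambda U^2/L$.*

The factor $U/L$ in the last bound is the purpose of Step 3. It makes the losses of successive rounds a geometric series.

## 6 Conclusions and Future Work

The street map does matter. On a planar map with uniform parking, the CDPP can be approximated within a constant, whatever the driving times, walking times, and capacity. Nonplanar crossings, or crossings at which the vehicle cannot stop, make the problem as hard to approximate as group Steiner tree on trees.

Our constants and the degree of the running time are far too large for practice. Obtaining a small ratio or an approximation scheme remains open, and the analysis does not cover one-way streets. If every vertex has a search time between $p$ and $\kappa p$, then applying Claim 1 with search time $p$ gives ratio $\alpha\kappa$. We do not know the best dependence on $\kappa$.

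## Appendix A: Proofs

We use the following consequence of Kruskal's algorithm twice. The weight of a minimum spanning tree equals $\int_0^\infty\nu(t)\,dt$, where $\nu(t)+1$ is the number of components formed by the edges of weight at most $t$.

### A.1 Proof of Claim 1

In this proof, balls $B(v,s)$ and diameters refer to $W$.

Define the *load* $\ell_v\le1$ of customer $v$ as the largest of $1/q$, its share of the weight limit, and its share of the volume limit. A set of load at most 1 can be carried, and a set that can be carried has load at most 3.

For a vertex set $X$, let $R(X)=\sum_{v\in C}\ell_vW(v,X)$. Let $F(X)$ be the weight of a minimum spanning tree on $C\cup\{*\}$, where customers are joined at cost $W$ and each $v$ is joined to $*$ at cost $W(v,X)$.

Take an optimal solution with parking set $\Pi^*$ and walking time $w^*$. Its driving route contains a tree $Q^*$ through $r$ and $\Pi^*$. Each loop is at least twice as long as the distance from its parking spot to any of its customers. Writing $c$ for driving time, we obtain
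$$c(Q^*)\le\mathrm{OPT},\qquad F(Q^*)\le w^*,\qquad R(Q^*)\le R(\Pi^*)\le\tfrac32w^*.\tag{1}$$

**Representing $F$ by penalties.** For $t>0$, join customers at distance at most $2t$. Each component produces a group, namely the union of the balls $B(v,t)$ around its customers. This group is connected, since every vertex on a shortest path of length at most $2t$ is within $t$ of an end. The groups are disjoint for fixed $t$ and laminar over all $t$.

Discard the group $V$. Give every other group a penalty equal to the measure of the set of $t$ that produce it, and call the resulting penalty function $\pi_0$.

Let $\nu$ be the integrand in Kruskal's formula for $F(Q)$. The number of groups at parameter $t$ missed by $Q$ lies between $\nu(2t)$ and $\nu(t)$. Hence
$$F(Q)/2\le\pi_0(Q)\le F(Q).\tag{2}$$

**Representing $R$ by penalties.** We use the following theorem (Filtser 2024, Theorem 1, in a line of work begun by Klein, Plotkin, and Rao 1993). There are absolute constants $\tau$ and $\rho$ such that, for every weighted planar graph and every $\Delta>0$, one can construct $\tau$ partitions of the vertices in expected polynomial time with two properties. Every part has diameter at most $\rho\Delta$, and every ball of radius $\Delta$ lies in a part of one of the partitions.

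Put $\theta=4\rho+2$. Use the scales $s_0,\theta s_0,\theta^2s_0,\dots$ up to the diameter, where $\theta s_0$ is less than every edge's walking time. We build $\tau$ laminar families by increasing scale, so that the groups created at scale $s$ have diameter at most $\theta s$.

At scale $s$, apply the theorem with $\Delta=4s$. Assign each customer $v$ to one partition and one part of it containing $B(v,4s)$. For each part of partition $i$, let $Y$ be the union of the balls $B(v,s)$ around its assigned customers. For fixed $i$, these sets are more than $2s$ apart.

Enlarge each $Y$ by all earlier groups of family $i$ that meet it. Earlier groups have diameter at most $s$, so the enlarged sets are disjoint and have diameter at most $\theta s$. By laminarity, each earlier group is inside an enlarged set or disjoint from all of them. Add the connected components of the enlarged sets to family $i$. For each customer $v$, add $\ell_vs$ to the penalty of the component containing $B(v,s)$ in the family to which $v$ was assigned.

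Let $a=W(v,Q)$. This penalty is incurred only if $s<a$, and it is incurred whenever $\theta s<a$. Summing over scales and customers gives
$$R(Q)/\theta^2\le\sum_{i=1}^{\tau}\pi_i(Q)\le2R(Q).\tag{3}$$

Apply Claim 3 to each of the $\tau+1$ families, and let $Q$ be a spanning tree of the union of the outputs. Enlarging a tree never increases a penalty. By (1)–(3), each of $c(Q)$, $F(Q)$, and $R(Q)$ is $O(\mathrm{OPT})$.

**Choosing parking spots on $Q$.** Move each point of $\Pi^*$ to its nearest vertex of $Q$. Customer $v$ is then within $2W(v,\Pi^*)+W(v,Q)$ of a moved point. Metric uncapacitated facility location with client weights has a 3-approximation (Jain and Vazirani 2001). It therefore yields $\Pi_1\subseteq V(Q)$ with
$$p|\Pi_1|+R(\Pi_1)\le3\big(p|\Pi^*|+2R(\Pi^*)+R(Q)\big)=O(\mathrm{OPT}).$$

Next, add $p$ to every edge at $*$ in the graph defining $F(Q)$, and compute a minimum spanning tree $A$. To bound its weight, shortcut the optimal loops into at most $|\Pi^*|$ paths covering $C$. Complete these paths to a spanning tree using at most $|\Pi^*|$ edges of the tree defining $F(Q)$. Thus $A$ has weight at most $w^*+F(Q)+p|\Pi^*|$.

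Each component $k$ of $A-*$ is linked, through its edge to $*$, to a vertex $i_k$ of $Q$. Let $a_k$ be its walking length including this link. Then $\sum_k(p+a_k)=O(\mathrm{OPT})$.

**Forming loops.** Doubling component $k$ gives a closed walk from $i_k$ through its customers, of length at most $2a_k$. Cut its customer sequence into segments, ending a segment as soon as its load reaches 1. Serve the final remainder, whose load is below 1, from $i_k$ at cost at most $2a_k$.

Every other segment splits into at most two sets that can be carried: its last customer and the rest. Serve each from the point of $\Pi_1$ nearest to the segment. The segment has load at least 1, so each such loop costs at most twice the segment's length plus $2\sum\ell_vW(v,\Pi_1)$, summed over the segment.

The total walking time is at most $10\sum_ka_k+4R(\Pi_1)$. All parking spots lie on $Q$, so the driving time is at most $2c(Q)$. The search times were bounded above, and the total is $O(\mathrm{OPT})$. ∎

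### A.2 Proof of Claim 2

Halperin and Krauthgamer (2003) prove the following under the stated assumption. For every fixed $\delta>0$, group Steiner tree on trees has no polynomial-time $\log^{2-\delta}m$-approximation, where $m$ is the input size. By trying all roots and rescaling, we may take the instance to be rooted, with positive costs and optimum $z\ge1$.

For each group $j$ and each of its vertices, attach a new leaf to that vertex. Draw the tree so that the new edges extend vertically below the rest of it, with the leaves of group $j$ ending on the line $y=-j$. Join these leaves by a footpath along that line. For (b) and (c), place a vertex at each crossing, which makes the network planar. For (a), do not.

The times are as follows. Original edges have their costs as driving times. The new vertical edges have negligible driving times, and footpath edges have negligible walking times. All remaining driving and walking times are prohibitively large.

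Place a customer at each new leaf and set $q=1$. In (a) and (c), set $p=0$. In (b), make the search time prohibitive at crossings and zero elsewhere.

A solution that avoids all prohibitive times must drive through the tree to a leaf of every group. Its route therefore contains a feasible group Steiner tree. Conversely, doubling an optimal Steiner tree gives a delivery tour of value at most $2z+1\le3z$.

A ratio $a$ for the CDPP thus gives ratio $3a$ for group Steiner tree. The network has polynomial size, and constant factors are absorbed by changing $\delta$. ∎

### A.3 Proof of Claim 3

By Lemma 1, consider a unit instance with optimal tree $Q$. Let $U=\lceil|Q|+\pi(Q)\rceil$, which is at most twice the optimum.

Start with a tree $T$ spanning all vertices reachable from $r$ by road. It meets every group that $Q$ meets. If $U>|V|$, this tree already has value at most $2U$.

Otherwise, apply Algorithm 1 while $|T|\ge\Lambda U$. By Lemma 6, each round multiplies $|T|$ by at most $0.95$. The loss bound $\Lambda U^2/L$ is at most $U$ in the last round, and it shrinks by a factor of at least $0.95$ with each step back. The losses therefore total at most $20U$.

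Every group met by $Q$ and missed by the final tree is lost in some round. The final value is thus at most $\Lambda U+\pi(Q)+20U\le(\Lambda+21)U$.

Since $U$ is unknown, we try each of $1,\dots,|V|$, stop a trial if a round fails to shorten the tree, and return the best tree found. ∎

### A.4 Proof of Lemma 1

We may assume that $G$ is simple. Replace each vertex of degree above three by a path of zero-cost edges, respecting the embedding, so that all degrees are at most three. Each copy inherits the groups of the original vertex. Let $m$ be the resulting number of vertices.

If some optimal tree has edge cost zero, then a tree spanning the zero-cost component of $r$ is optimal, and we keep this tree as a candidate. Otherwise, guess the largest edge cost $c_{\max}$ in an optimal tree $Q$, and put $u=c_{\max}/m$.

Replace each edge of cost $c_e\le c_{\max}$ by a path of $\lfloor c_e/u\rfloor+1$ roads. Its new vertices join every group that contains both ends of the edge. More expensive edges remain but are not roads. Divide all penalties by $u$, and triangulate with further edges that are not roads. The groups remain connected and laminar.

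The image of $Q$ has at most $c(Q)/u+m\le2c(Q)/u$ vertices. Conversely, take a rooted tree $Q'$ and delete its partly used subdivision paths. It still meets the same groups, and it corresponds to an original tree of cost at most $u|Q'|$. The reduction loses a factor of at most two. ∎

### A.5 Proof of Lemma 2

Put $X=V(T)$, $K=50/\varepsilon$, and $M=2/\varepsilon$. Balls now refer to $d$.

We first construct a set $N\subseteq X$ that contains $r$ and can be connected by at most $25L/K$ roads. For every rooted tree $Q$, it will satisfy
$$\big|\{t\in X:\ d(t,Q)\le d(t,N)/16\}\big|\le7K|Q|.\tag{4}$$

**Construction of $N$.** Let $s$ run down through the powers of two, from the first one that is at least $L$ to 1. Initially all of $X$ is active.

At scale $s$, form a graph on $r$ and the active vertices by joining pairs at distance at most $2s$. A component not containing $r$ is a *cluster*. Charge $s/|Y|$ to each vertex of each cluster $Y$. Then deactivate an active vertex $t$, and set $s(t)=s$, if any of the following holds:

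1. its total charge exceeds $1/K$;
2. $d(t,r)>s$ and $|X\cap B(t,s)|\le Ks$;
3. $s=1$.

Components only shrink or split as $s$ decreases. Hence all vertices of a cluster have the same total charge.

Now start with $N=\{r\}$ and scan $X$ by nondecreasing $s(t)$. Add $t$ to $N$ if $d(t,N)>4s(t)$. In the end, $d(t,N)\le4s(t)$ for all $t\in X$.

**Cost of connecting $N$.** Let $z\in N\setminus\{r\}$. Since $4s(z)<d(z,r)<L$, the number $2s(z)$ is a scale, and $z$ survived it. By rule 2, the ball $B(z,2s(z))$ contains more than $2Ks(z)$ vertices of $X$. These balls are disjoint, so
$$\sum_{z\in N\setminus\{r\}}s(z)\le L/(2K).$$

Let $a_s$ be the number of clusters at scale $s$ that contain a survivor. Every vertex of such a cluster has total charge at most $1/K$ after that scale. Hence $\sum_ssa_s\le L/K$.

Every vertex active at scale $s$ is within $4s$ of $N$. Two points of $N$ in the same component at scale $s$ are therefore joined within $N$ by steps of length at most $10s$. In Kruskal's formula for $N$, this gives
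$$\nu(10s)\le a_s+|\{z\in N\setminus\{r\}:s(z)\ge s\}|.$$
A minimum spanning tree of $N$ thus has weight at most
$$10(|N|-1)+\sum_s10s\,\nu(10s)\le\frac{10L}{K}+30\sum_{z\in N\setminus\{r\}}s(z)\le\frac{25L}{K}.$$

**Proof of (4).** Call $t$ *close* if $d(t,Q)\le s(t)/4$. Every vertex counted in (4) is close. We count close vertices according to the rule that deactivated them.

*Rule 1.* The *moat* of a cluster $Y$ at scale $s$ is $\{v:s/2<d(v,Y)\le s\}$. Moats of the same scale are disjoint. A vertex in a moat of scale $s$ is more than $s/2$ from every vertex active at that scale, so it lies in no moat of a smaller scale.

If $Y$ contains a close vertex, then $Q$ crosses the moat of $Y$ and has at least $s/2$ vertices in it. Such clusters therefore distribute a total charge of at most $2|Q|$. It follows that rule 1 deactivates at most $2K|Q|$ close vertices.

*Rule 2.* Among the close vertices deactivated by this rule, repeatedly select one with largest $s(t)$ and delete those in $B(t,s(t))$. Each selection deletes at most $Ks(t)$ vertices. The balls $B(t,s(t)/2)$ around the selected vertices are disjoint. Each contains at least $s(t)/4$ vertices of $Q$, because $t$ is close and $d(t,r)>s(t)$. This rule accounts for at most $4K|Q|$ close vertices.

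*Rule 3.* A close vertex with $s(t)=1$ belongs to $Q$, so there are at most $|Q|$ of them.

Adding the three counts proves (4).

**Construction of the pieces.** Write $\varphi(t)=d(t,N)$, and process $T$ from its leaves toward $r$. At vertex $v$, form the union $P$ of $\{v\}$ and the unfinished sets of its children. Declare $P$ a piece if $|P|\ge M\,d(P,N)$, and otherwise pass it to the parent of $v$. The set formed at $r$ always becomes a piece.

Connecting $N$, and joining each piece to $N$, uses at most $25L/K+L/M=\varepsilon L$ roads. This proves (a).

For (b), let $P$ be a piece with top vertex $v$, and let $t\in P$. An unfinished set has size less than $M\varphi(u)$ for each of its vertices $u$. Hence $d(t,v)\le M\varphi(t)$, and so $\varphi(v)\le(M+1)\varphi(t)$. Each of the at most three unfinished sets below $v$ has size less than $M(\varphi(v)+1)$. Therefore
$$|P|\le4M^2(\varphi(t)+1).$$

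Suppose now that $t\in Q$, and put $k=\lfloor\varphi(t)/17\rfloor$. Since $P$ is connected, it has at least $\min(|P|,k+1)\ge|P|/(68M^2)$ vertices within distance $k$ of $t$. Each such vertex $u$ satisfies $d(u,Q)\le k\le\varphi(u)/16$, so it is counted in (4). Part (b) follows with $\beta=476M^2K$. ∎

### A.6 Proof of Lemma 3

**(a)** By laminarity, no edge of rank at most $|g|$ has exactly one end in $g$. Once all edges of those ranks have been processed, the whole subtree of $\Phi$ on $g$ has been processed, so $b$ is connected to $H$. The path from $b$ to its first vertex in $H$ uses only edges of those ranks. It therefore stays in $g$.

**(b)** Fix $b_0\in J$. For each $b\in J$, choose a path in the planar dual from the face containing the mark of $b_0$ to the face containing the mark of $b$. Because $J$ is connected, we can choose this path to cross only edges with an end in $J$.

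For an edge set $E'$, let $\chi(E')$ be the set of $b\in J$ whose dual path crosses $E'$ an odd number of times. If $E'$ is a cycle, then $\chi(E')$ consists of the vertices whose marks lie on the opposite side of the cycle from the mark of $b_0$.

Let $\mathcal L_0$ consist of the singletons of $J$ and the sets $\chi(E')$ and $J\setminus\chi(E')$, where $E'$ is the union of one edge and at most two paths of $\Phi$. Let $\mathcal L(J)$ consist of the unions of at most six members of $\mathcal L_0$. Both families have polynomial size.

Now let $H$ be disjoint from $J$. Cutting the sphere along $S(H)$ gives a disk bounded by the Euler tour. The remaining edges are noncrossing chords that divide this disk into the faces of $G$. The two sides of a chord $e$ are the two sides of its fundamental cycle.

That cycle consists of $e$, at most one path of $H$, and at most two paths of $\Phi$. Edges of $H$ have no end in $J$, so they do not affect $\chi$. Hence the vertices of $J$ marked on either side of $e$ form a member of $\mathcal L_0$.

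Call the vertices of $J$ marked on the side of $e$ away from the starting point the *block* of $e$. A block is consecutive in the listing. Each face has at most three chords and three marks. Every block, and also the whole listing, is therefore a concatenation of at most six parts, each a single vertex or the block of a deeper chord. Any union of these parts lies in $\mathcal L(J)$. Induction from the deepest chords proves decomposability. ∎

### A.7 Proof of Lemma 4

Fix a job $J$. For $X\in\mathcal L(J)$, let $\mathrm{val}(X,x,y)$ be the largest group reward minus cost over decomposable orderings of $X$ with first target $x$ and last target $y$. Impossible states have value $-\infty$.

The value $\mathrm{val}(\{b\},x,x)$ is the total reward of the groups with base $b$ that contain $x$. For larger sets,
$$\mathrm{val}(X,x,y)=\max\big\{\mathrm{val}(X_1,x,x')-d(Z\cup\{x'\},y')+\mathrm{val}(X_2,y',y)\big\},$$
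where the maximum is over vertices $x',y'$ and partitions of $X$ into nonempty $X_1,X_2\in\mathcal L(J)$. Adding the piece rewards gives the best visit to $J$ with each entry.

A second recursion has states $(I,x,y)$. Such a state stores the best value of a separable sequence of visits whose piece numbers lie in the interval $I$, with first entry $x$ and last entry $y$. The sequence is either one visit or a concatenation of states $(I_1,x,x')$ and $(I_2,y',y)$, at extra cost $d(x',y')$. Here $I_1$ and $I_2$ are disjoint subintervals of $I$, in either order. Finally, subtract $d(Z,x)$ and maximize.

There are polynomially many jobs, states, and transitions. ∎

### A.8 Proof of Lemma 5

Call a piece *touched* if $Q$ meets it. The piece containing $r$ is touched, and we may assume that some piece is not.

Let $H$ be a spanning tree of the union of $Q$ and the touched pieces, chosen to contain all edges of those pieces. Then $|H|\le(1+\beta)|Q|$, and $H$ avoids every untouched piece. Remove a thin open neighborhood of $H$ from the sphere. What remains is a closed disk $\Omega$ bounded by the Euler tour of $H$.

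**Step 1: Gates and sides.** A *gate* is a point where an edge of $T$ crosses $\partial\Omega$. The gates cut $\partial\Omega$ into arcs, called *sides*, which we number consecutively starting from any gate. A side $\sigma$ follows a walk in $H$ of some length $\ell(\sigma)$. Its *price* is $\ell(\sigma)$ plus the distance from $Z$ to the first vertex of that walk.

An edge of $T$ carrying a gate joins some piece $P$ to its parent piece. Since $Z$ meets $P$, both ends of this edge are within $|P|$ of $Z$. Each piece arises in this way for at most two gates.

All such pieces meet the rooted tree obtained by attaching to $H$ its neighbors in $T$. That tree has at most $4|H|$ vertices, so Lemma 2(b) gives
$$\sum_\sigma\mathrm{price}(\sigma)\le(2+8\beta)|H|.\tag{5}$$

**Step 2: Jobs.** The pieces form a rooted tree, and our numbering is a preorder of it. Take a maximal interval of numbers of untouched pieces.

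If the first piece and all its descendants lie in the interval, make them a *full* job and continue with the rest of the interval. Otherwise, the whole remaining interval is an initial part of that subtree and is connected, and we make it a *partial* job. In this case the next piece in the numbering is touched, and its parent lies in the job.

These jobs partition the untouched pieces. We treat the two types separately. Until the final count, all jobs considered have the same type.

Each job has an *escape*, by which we mean a path in $T\cap\Omega$ from the job to a gate that avoids all other jobs of its type. For a partial job, take the edge to the touched child. For a full job, follow $T$ toward $r$ until the first gate. An ancestor of a full job cannot belong to another full job.

**Step 3: Hit points.** Call a vertex $b$ of a job $J$ *useful* if some private group with base $b$ meets $H$. Let $h(b)$ be the first vertex of $H$ on the path in $S(H)$ from $b$. By Lemma 3(a), this path lies in every such group. The point where it crosses $\partial\Omega$ is a *hit point* of $J$. The group meets $T$ only in an untouched piece, so $h(b)\notin T$ and the hit point is not a gate.

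A job with no useful vertex needs to credit nothing. Give it a plan of its own, with an ordering from Lemma 3(b) and all targets equal to $r$. This plan costs zero.

The *region* of each remaining job $J$ is the union of its subtree of $T$ and the paths from its useful vertices, restricted to $\Omega$. Regions are connected. Since the paths lie in private groups, the region and escape of one job avoid the region of every other job.

Disjoint connected sets in a disk cannot have alternating boundary points. We conclude:

> $(\ast)$ For distinct jobs $J$ and $J'$, no two points chosen from the hit points and the escape gate of $J$ alternate on $\partial\Omega$ with two hit points of $J'$.

In particular, no hit point of $J$ lies between two hit points of $J'$ on one side, since the escape gate of $J$ is not between them. On each side, the arcs spanned by the hit points of different jobs are therefore disjoint.

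**Step 4: Main sides.** We choose for every job one *main* side among those it hits, so that each side is hit by at most five jobs for which it is not main.

First, a side $\sigma$ is hit by at most one job that also hits both an earlier and a later side. Suppose that $J$ and $J'$ both do so, with $J$ first on $\sigma$. Then the earlier hit of $J'$, the two hits on $\sigma$, and the later hit of $J$ alternate, contrary to $(\ast)$.

For a job that hits several sides, record the pair $(a,b)$ consisting of its first and last side. At most two jobs have the same pair. To see this, suppose that three jobs have hit points $u_1<u_2<u_3$ on side $a$. By $(\ast)$, their hit points on side $b$ satisfy $v_3<v_2<v_1$. Again by $(\ast)$, the escape gate of the second job lies between $u_1$ and $v_1$ but not between $u_3$ and $v_3$. It is then interior to side $a$ or side $b$, which is impossible.

If a job hits only one side, that side is main. For a job with pair $(a,b)$, make $b$ main if no job has a pair $(a,b')$ with $b'>b$. Otherwise, make $a$ main. In the latter case no job has a pair $(a',b)$ with $a'<a$, because $a'<a<b<b'$ would violate $(\ast)$.

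Thus a side is a non-main first side for at most one pair, and a non-main last side for at most one pair. The total number of jobs for which it is hit but not main is at most $1+2+2=5$.

**Step 5: Visits.** For a job $J$, start the Euler tour of $S(H)$ where it enters the branch containing the first hit point of $J$ on its main side. List $J$ by its marks. By Lemma 3(b), the listing is decomposable.

The tour traverses each branch hanging from $H$ in one stretch. The useful vertices therefore appear in the cyclic order of their hit points.

Give each useful vertex $b$ the target $h(b)$. Every other vertex repeats the preceding target, and vertices before the first useful one take its target. This visit credits every private group of a piece of $J$ that meets $H$.

Along the main side, the visit costs at most the length of the arc spanned by its hit points. On each other side it can restart from $Z$, so it pays at most the price of that side. By Steps 3 and 4, all visits together cost at most $6\sum_\sigma\mathrm{price}(\sigma)$.

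**Step 6: One plan for each side.** Consider the jobs with main side $\sigma$. From the first hit point of each job on $\sigma$, follow the corresponding path of $S(H)$ backward to its first vertex in $T$. This curve arrives at a corner of $T$ that belongs to the job. Order the jobs by these corners along the Euler tour of $T$.

*This order is short.* The curves are disjoint and leave $\sigma$ in the same direction, into $\Omega$. The interior of $\sigma$ avoids $T$. The curves and the part of $\sigma$ between them thus form a comb in the disk obtained by cutting along $T$, with its tips on the boundary.

The tips occur around that boundary in the same cyclic order as along $\sigma$, up to reversal. Our order is therefore a rotation of the order along $\sigma$ or of its reverse. Reaching the first entry from $Z$ and passing through the others costs at most
$$\mathrm{price}(\sigma)+2\ell(\sigma)\le3\,\mathrm{price}(\sigma).$$

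*This order is separable.* In the tree of pieces, contract each of these jobs to one node. Consider a node $x$ with child subtrees $K_1,\dots,K_m$ in tour order. The piece numbers of $x,K_1,\dots,K_m$ form consecutive intervals in that order.

In the order by corners, the subtrees appear one after another. If $x$ is one of the jobs, it is inserted after $K_i$ for some $i$ with $0\le i\le m$. By induction, the jobs within each $K_j$ form a separable or empty sequence. Concatenate $K_1,\dots,K_i$, then $x$, then $K_{i+1},\dots,K_m$, omitting empty terms. At each step, the new piece numbers are all larger or all smaller than the previous ones. The result is separable.

Each main side therefore yields a plan. Adding Steps 5 and 6 over both types of job gives total cost at most $18\sum_\sigma\mathrm{price}(\sigma)$. By (5), the lemma holds with $\gamma=18(2+8\beta)(1+\beta)$. ∎

### A.9 Proof of Lemma 6

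**Implementation.** In Step 2 of Algorithm 1, give each private group $g$ of an open piece the reward $\mu\pi(g)$. Give each open piece $P$ the reward $\varepsilon|P|$ minus the rewards of its private groups. In Step 3, give each pending group the reward $\mu\pi(g)$. All other rewards are zero.

In both steps, Lemma 4 finds a qualifying plan whenever one exists. Every purchase closes a piece or removes a pending group, so there are polynomially many purchases.

For Step 5, observe that the inclusion-minimal shared groups are pairwise disjoint. In each of them, choose a path that joins two different pieces and has no interior vertex in $T$. Contracting the pieces and treating these paths as edges gives a loopless planar graph, which can be five-colored in polynomial time. Every shared group contains a minimal one, and so meets two colors.

**Size of $T'$.** Sum the inequalities for the purchases in Step 2. Their total cost is at most $\varepsilon L$, and the total pending penalty is at most $\varepsilon L/\mu=8U$. Step 3 therefore costs at most $8\mu U=\varepsilon L$.

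When Step 2 ends, none of the plans that Lemma 5 provides for $Q$ qualifies. Summing over those plans shows that the open pieces not met by $Q$ have total size at most
$$\frac{\gamma|Q|+\mu\pi(Q)}{\varepsilon}\le\frac{\gamma U}{\varepsilon}+\frac L8.$$
The pieces met by $Q$ have total size at most $\beta U$. Since $L\ge\Lambda U$, the open pieces have total size at most $L/4$.

The pending penalty is at most $8U$, so the closed pieces that are not removable also have total size at most $L/4$. The removable pieces thus contain at least $L/2$ vertices, and the discarded pieces contain at least $L/10$.

The union in Step 6 is connected through $Z$. Since $L\ge50$,
$$|T'|\le(\varepsilon L+1)+2\varepsilon L+0.9L\le0.95L.$$

**Lost groups.** Every shared group meets a remaining piece. Every private group of a closed piece has either been credited or is still pending. A group met by $T$ but not by $T'$ is therefore a pending group of a discarded piece. Consider those groups of this kind that $Q$ meets.

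If the piece is not met by $Q$, then the group is credited by one of the plans of Lemma 5. None of these plans qualifies when Step 3 ends. Such groups therefore have total penalty at most
$$\frac{\gamma U}{\mu}=\frac{8\gamma U^2}{\varepsilon L}.$$

The discarded pieces that are met by $Q$ have total size at most $\beta U$, and they are removable. Their pending groups have total penalty at most $32\beta U^2/L$.

The sum of these two bounds is at most $\Lambda U^2/L$. ∎
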